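# The closure of the non-simple inequalities of bounded tree-width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifying nonadjacent vertices turns a valid inequality for the stable set polytope of a graph of tree-width at most $k$ into a "non-simple" inequality for another graph $G$. Bienstock and Ozbay showed that level $k$ of the Sherali–Adams procedure implies all such inequalities. We ask what set $F_k(G)$ they define on their own. We prove that for every sufficiently large $k$ there is a single graph $G$ for which membership in $F_k(G)$ is undecidable and $F_k(G)$ is not semialgebraic. In fact, for $k$ large in terms of $d$, one set $F_k(G)$ has as an affine section every bounded subset of $\mathbb R^d$ defined by a recursively enumerable family of rational linear inequalities. We also show that for no $k$ do these inequalities imply level two of Sherali–Adams on all graphs. On the other hand, for fixed $k$, membership can be tested to within an additive $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

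## 1 Introduction

A *homomorphism* $\varphi:H\to G$ is a map $V(H)\to V(G)$ that sends edges to edges. If $\alpha^Ty\le\beta$ is valid for the stable set polytope $STAB(H)$, then

$$\sum_{h\in V(H)}\alpha_h\,x_{\varphi(h)}\le\beta \tag{1}$$

is valid for $STAB(G)$. When $\varphi$ is not injective, (1) is called *non-simple*. The non-simple wheel and antiweb-wheel inequalities of [CC97] and [CdV02] arise in this way. Those papers separate them in polynomial time, with the antiweb and hub parameters bounded.

Bienstock and Ozbay [BO04] observed that in these families $H$ has bounded tree-width. They proved that level $k$ of the Sherali–Adams procedure implies (1) whenever $H$ has tree-width at most $k$. Thus a *superclass* of all these inequalities can be separated in polynomial time for fixed $k$. Here we study the class itself.

**Definition 1.1** *For $k\ge1$, let $F_k(G)$ be the set of $x\in\mathbb R^{V(G)}$ such that $x\circ\varphi\in STAB(H)$ for every graph $H$ of tree-width at most $k$ and every homomorphism $\varphi:H\to G$.*

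The graph $H$ may be much larger than $G$, so infinitely many inequalities are involved. It is natural to expect that finitely many suffice, and that they can be separated by dynamic programming. For large $k$ both expectations fail.

A *section* of $F_k(G)$ is a set $\xi^{-1}(F_k(G))$, where $\xi:\mathbb R^d\to\mathbb R^{V(G)}$ is an injective affine map with rational coefficients. Call $C\subseteq\mathbb R^d$ *enumerable* if it is bounded and is the solution set of a recursively enumerable family of inequalities $a^Ty\le b$ with integer coefficients. A Euclidean unit ball is an example. We prove the following.

**Theorem 1.2** *For every $d\ge1$ there is a $k_0(d)$ such that for every $k\ge k_0(d)$ there is a graph $G$ with this property: a subset of $\mathbb R^d$ is a section of $F_k(G)$ if and only if it is enumerable.*

In Section 3 we deduce that, for each large $k$, the separation problem for $F_k(G)$ has no algorithm on some fixed graph $G$. We then show that for every $k$ some graph has an inequality of Sherali–Adams rank two that is not valid for $F_k(G)$. Finally, for fixed $k$, we give a polynomial-time approximate membership test.

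### 1.1 Preliminaries

#### 1.1.1 Tree-width

We use tree-decompositions as in [BO04], and call their vertex sets *bags*. A graph of tree-width at most $k$ has a rooted decomposition of width at most $k$ in which the root bag is empty and adjacent bags differ in at most one vertex. It also has a chordal supergraph with clique number at most $k+1$.

Homomorphisms from graphs of bounded tree-width are governed by the existential pebble game [DKV02]. Lemma 2.1 below is a version of this fact in which positions are probability distributions. The ordinary game has finitely many positions and is decidable. Ours has a continuum of positions.

#### 1.1.2 The Sherali–Adams procedure

Let $SA^k(G)$ be the projection to $\mathbb R^{V(G)}$ of the level-$k$ Sherali–Adams relaxation [SA90] of the edge formulation. Theorem 1.2 and Lemma 2.9 of [BO04] give $SA^k(G)\subseteq F_k(G)$.

We need two standard facts [LS91], [L03]:

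(i) $SA^1(G)$ is defined by the bounds $0\le x\le 1$ and the edge and odd-cycle inequalities.

(ii) If $x\in SA^2(G)$ and $0<x_r<1$, then $x=x_rp+(1-x_r)p'$ with $p,p'\in SA^1(G)$ and $p_r=1$.

The inequalities in (i) describe $STAB(H)$ when $H$ has tree-width at most two [BU79], and they remain valid on $SA^1(G)$ when cycles are replaced by closed walks. Hence $F_2(G)=SA^1(G)$. We know of no earlier study of $F_k(G)$ for $k\ge3$. Separation over superclasses of the web and antiweb inequalities is also treated in [GL06].

Fixed convex sets with undecidable membership occur among sets of quantum correlations [FMS21], and a universality theorem for entropy and rank cones appears in [U26]. We do not use these results.

#### 1.1.3 Strategy for the proof of Theorem 1.2

The vector $x$ prescribes the probability of each vertex, but leaves correlations free. We use the correlations to store a real vector, and gadgets to apply matrices to it. A tree-like graph $H$ can then apply any sequence of the matrices and test the sign of the result. Questions of this kind are known to be undecidable [BC03], [R24].

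The difficulty is that $H$ need not unroll the gadgets along a tree. If it could go around a cycle while remembering its starting vector, it would impose unwanted equations. We prevent this by encoding each piece of data in about $k/2$ bits. Two pieces fit in a bag, but no bag can hold a third of its capacity or more from each of three pieces with room to spare. Data that a bag holds only lightly can be rewritten without the bag noticing.

Three devices are borrowed. Encoding a variable by many bits comes from proof complexity [B09]. Representing local assignments by cliques comes from [FGLSS96]. Masking values by shared random bits, so that marginals reveal nothing, comes from zero-knowledge proofs [GMW91].

## 2 Proof of Theorem 1.2

The restriction of a random set $I$ to $S$ is $I\cap S$. We use the same word for distributions.

**Lemma 2.1** *Let $x\ge0$. Suppose that for each $S\subseteq V(G)$ with $|S|\le k+1$ we have a family $\mathcal D_S$ of distributions on stable subsets of $S$, such that:*

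*(a) $\mathcal D_\emptyset\neq\emptyset$, and under each member of $\mathcal D_S$ each $v\in S$ has probability at least $x_v$;*

*(b) members of $\mathcal D_S$ restrict to members of $\mathcal D_{S'}$, for $S'\subseteq S$;*

*(c) if $|S|\le k$ and $v\notin S$, each member of $\mathcal D_S$ is the restriction of a member of $\mathcal D_{S\cup\{v\}}$.*

*Then $x\in F_k(G)$.*

*Proof.* Given $\varphi:H\to G$, take a decomposition with bags $X_t$ as in Section 1.1.1. Working down from the root, (b) and (c) give random sets $I_t$, with distributions in $\mathcal D_{\varphi(X_t)}$, such that the sets at adjacent nodes $t,t'$ agree on $\varphi(X_t)\cap\varphi(X_{t'})$.

Put $h$ in $J$ if $\varphi(h)\in I_t$, where $h\in X_t$. This does not depend on $t$. The set $J$ is stable in $H$ and contains $h$ with probability at least $x_{\varphi(h)}$. Since $STAB(H)$ is down-closed in the nonnegative orthant, it contains $x\circ\varphi$. ■

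The proof of the theorem passes through the following intermediate object.

**Definition 2.2** *A* network *consists of a finite simple graph $B$ and the following data. Each node $U$ has a finite set $A_U$ of* states *and a nonempty finite list of* tests *$D:A_U\to\mathbb Z$. Each edge $UU'$ has a relation $R_{UU'}\subseteq A_U\times A_{U'}$.*

*A* target *$c$ assigns a real number $c_D$ to each test. A distribution on $A_U$ is* admissible *if $\mathbb E D=c_D$ for every test $D$ of $U$. Distributions at adjacent nodes are* compatible *if they have a coupling supported on the relation.*

*The target is* consistent *if there are nonempty sets $K_U$ of admissible distributions such that, whenever $U$ and $U'$ are adjacent, each member of $K_U$ is compatible with some member of $K_{U'}$.*

**Lemma 2.3** *Let $M_1,\dots,M_m$ be rational $n\times n$ matrices, let $\ell$ be a rational row vector, and put*

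$$\mathcal K=\{y\in[-1,1]^n:\ \ell M_{i_1}\cdots M_{i_r}y\ge0\text{ for all }r\ge0\text{ and all }i_1,\dots,i_r\}.$$

*There are a network and an injective rational linear map $y\mapsto c(y)$ such that $c(y)$ is consistent if and only if $y\in\mathcal K$.*

*Proof.* Scaling the matrices does not change $\mathcal K$, so assume that each maps $[-1,1]^n$ into itself. Define the polytopes

$$P=\{(y,\lambda)\in[-1,1]^n\times[0,1]:\ell y\ge0\},\qquad \Delta=\{(\alpha,\beta)\ge0:\alpha+\beta\le1\},$$

$$Q(M)=\{((y,\lambda),(y',\lambda'))\in P\times P:\ \|y'-My\|_\infty\le2\lambda,\ \lambda'\le\lambda\}.$$

Form a digraph on four nodes $s,b,b',a$. The first three carry the polytope $P$, and $a$ carries $\Delta$. Each arc carries a polytopal relation:

- the arcs $s\to b$ and $b'\to b$ carry $Q(I)$;
- for each $i$, an arc $b\to b'$ carries $Q(M_i)$;
- three arcs $a\to s$ carry the relations $\lambda=\alpha$, $\lambda=\beta$ and $\lambda=\alpha+\beta$.

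Say that $y_0$ is *accepted* if the four polytopes have nonempty subsets $E_s,E_b,E_{b'},E_a$ satisfying two conditions. All points of $E_s$ have $y=y_0$. For every arc, each chosen point at either end is related to some chosen point at the other end.

Suppose $y_0\in\mathcal K$. Take $E_s=\{(y_0,0),(y_0,1)\}$ and $E_b=E_{b'}=(\mathcal K\times\{0\})\cup\{(0,1)\}$, and let $E_a$ be the vertex set of $\Delta$. We have $M_i\mathcal K\subseteq\mathcal K$, and a point with $\lambda=1$ at the tail of a $Q$-arc is related to every point at its head. So $y_0$ is accepted.

Conversely, suppose $y_0$ is accepted. By the three arcs from $a$, every value of $\lambda$ on $E_s$ is a sum of two such values. Hence the infimum of these values is $0$. Starting at $(y_0,\lambda)\in E_s$ and following arcs forward, we reach a point of $P$ whose first component is within $2(2r+1)\lambda$ of $M_{i_1}\cdots M_{i_r}y_0$ in the maximum norm. Letting $\lambda\to0$ gives $y_0\in\mathcal K$.

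To obtain a network, subdivide every arc once. The states of an original node are the vertices of its polytope. The states of the node that subdivides an arc $u\to v$ with relation $Q$ are the triples $(p,q,p')$, where $p$ is a state of $u$, $q$ is a vertex of $Q$, and $p'$ is a state of $v$. Such a triple is related to $p$ at $u$ and to $p'$ at $v$.

The tests of a subdividing node are the coordinates of $(p,p')-q$, with target $0$. The tests of $s$ are the coordinates of $y$, with target $y_0$. The other nodes get the zero test with target $0$. Multiply all tests and targets by a common denominator.

Distributions at $u$ and $v$ are compatible with a common admissible distribution at the subdividing node exactly when their pair of means lies in $Q$. (For sufficiency, take $p,q,p'$ independent.) So consistency implies acceptance, by taking means. Acceptance implies consistency, by taking all admissible distributions whose state means, or means of $p$ and $p'$, lie in the chosen sets. ■

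**Lemma 2.4** *For every network and every sufficiently large $k$, there are a graph $G$ and an injective rational affine map $c\mapsto x(c)$ such that $x(c)\in F_k(G)$ if and only if $c$ is consistent.*

We first derive the theorem from this lemma.

*Proof of Theorem 1.2.* Every section is enumerable, since $F_k(G)$ is bounded and we can list all pairs $(H,\varphi)$ together with the facets of $STAB(H)$.

For the converse, let $\Sigma_1,\Sigma_2,\dots$ be a standard listing of the recursively enumerable subsets of $\mathbb Z^{d+1}$. The Davis–Putnam–Robinson–Matiyasevich theorem [M93] states that every recursively enumerable set of integer tuples is a projection of the integer zero set of an integer polynomial. Hence there is one integer polynomial $\Pi$ such that

$$(a,b)\in\Sigma_e\iff \Pi(e,a,b,\nu)=0\text{ for some integer vector }\nu.$$

Let $C$ be enumerable. After scaling, we may assume that $C$ is defined by the inequalities $a^Ty\le b$ with $(a,b)\in\Sigma_e$, and that these include $\pm y_i\le1$. Consider the following polynomial in $(a,b,\nu)$:

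$$p_{e,y}=b-a^Ty+\Pi(e,a,b,\nu)^2\,(b^2+a^Ta). \tag{2}$$

If it is nonnegative at all integer points, then the zeros of $\Pi$ show that $y\in C$. If $y\in C$, it is nonnegative at the integer zeros of $\Pi$. It is also nonnegative at all other integer points, because $|b-a^Ty|\le b^2+a^Ta$ there.

All the polynomials (2) lie in the space of polynomials of degree at most $2\deg\Pi+2$. Identify this space with $\mathbb R^n$ by taking coefficients. Let the $M_i$ be the linear maps that shift one variable by $+1$ or $-1$, and let $\ell$ be evaluation at the origin. Then $\mathcal K$ consists of the polynomials with coefficients in $[-1,1]$ that are nonnegative at all integer points.

These data depend only on $d$. Lemmas 2.3 and 2.4 turn them into a graph $G$ for each large $k$. Choose a rational $\eta>0$ so that $\eta p_{e,y}$ has coefficients in $[-1,1]$ for all $y\in[-1,1]^d$. Then $\xi(y)=x(c(\eta p_{e,y}))$ is an injective rational affine map, and $\xi^{-1}(F_k(G))=C$. ■

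The rest of this section proves Lemma 2.4. We fix the following.

**A.1.** A network, and a positive integer $\tau$ bounding the absolute values of its tests.

**A.2.** A large integer $k$, with $L=2(k+\tau)$ and $w=\lfloor k/2\rfloor-10\ge88$. Then $2w+20\le k$ and $(k+1)/3\le3w/4$.

**A.3.** For each node $U$, a map $f_U:\{0,1\}^w\to A_U\times\{0,\dots,L\}$ that takes every value at least $k+2$ times on every subcube of dimension at least $w/4$.

To see that $f_U$ exists for large $k$, let $q=|A_U|(L+1)=O(k)$. Split each such subcube into $k+2$ nearly equal parts. A random map misses some value on some part with probability at most

$$3^w(k+2)\,q\exp\!\big(-\lfloor 2^{w/4}/(k+2)\rfloor/q\big),$$

which tends to $0$ as $k\to\infty$.

**Sites.** Replace each node $U$ by a path of *sites* $(D,1),\dots,(D,L)$, with one such segment for each test $D$ of $U$. For each edge $UU'$, join the first sites of the two paths. The edges between sites are called *links*.

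A site $u$ on the path of $U$ holds a string $s_u=(s_u(0),\dots,s_u(w))$. Its *label* is $(z,a,\sigma)$, where $z=s_u(0)$ and $(a,\sigma)=f_U(s_u(1),\dots,s_u(w))$. The labels should obey these rules.

(R1) Consecutive sites on a path have the same state $a$.

(R2) At $(D,1)$ we have $\sigma=z$. At $(D,i)$ with $i>1$, $\sigma$ equals $z$ plus the value of $\sigma$ at $(D,i-1)$.

(R3) At $(D,L)$ we have $\sigma=L/2+D(a)$.

(R4) The states at the first sites of adjacent nodes $U,U'$ are related by $R_{UU'}$.

Regard each instance of a rule as a condition on one link, using a link of the path for (R1)–(R3). For a site $u=(D,i)$ put $p_u=1/2+c_D/L$.

**A Boolean system.** A *clause* $C$ is a link $uv$ together with a pair of strings $(C_u,C_v)$ whose labels violate a condition on that link. Number the positions of $(s_u,s_v)$ as $1,\dots,2w+2$, with those of $s_u$ first. The clause has Boolean variables $t_1,\dots,t_{2w+2}$ and $g_1,\dots,g_{2w+1}$ of its own. With $g_0=0$ and $g_{2w+2}=1$, it has the following constraints for each $j$:

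$$g_j=g_{j-1}+t_j, \tag{3}$$

$$t_j=1\ \Longrightarrow\ (s_u,s_v)\text{ differs from }(C_u,C_v)\text{ at position }j. \tag{4}$$

A *witness* for $C$ is a position $\omega$ at which the two pairs differ. The solutions of (3) and (4) correspond to witnesses, with $t_j=1$ exactly when $j=\omega$, and $g_j=1$ exactly when $j\ge\omega$. Hence any solution of the whole system obeys (R1)–(R4).

Variables and constraints are called *items*. A site $u$ *owns* the variables $s_u(i)$. It also owns the variables $t_j,g_j$ and the constraints (3), (4) whose index $j$ is a position of $s_u$.

**The graph.** We introduce *registers*, each taking values in a set $\{0,1\}^r$. Each has an *intended value*, determined by the Boolean variables and by a mask $\rho=(\rho_0,\rho_1,\rho_2,\rho_3)\in\{0,1\}^4$.

| For | Register | Intended value |
|---|---|---|
| the whole system | $\Gamma$ | $\rho$ |
| each variable $b$ | $\Lambda_b$ | $b\oplus\rho_0$ |
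| each variable $b=s_u(0)$ | $W_b$ | $(b\oplus\rho_0,\ b)$ |
| each constraint $\kappa$ on $b_1,\dots,b_r$ ($r\le3$) | $Y_{\kappa,i}$, $1\le i\le r$ | $(b_i\oplus\rho_0,\ b_i\oplus\rho_i)$ |
| each such $\kappa$ | $Z_\kappa$ | $(b_i\oplus\rho_i)_{i\le r}$ |

We impose the following *checks*. Each involves two registers, and $\rho$ now denotes the value of $\Gamma$.

- The first entry of $W_b$ equals $\Lambda_b$. The first entry of $Y_{\kappa,i}$ equals $\Lambda_{b_i}$.
- Modulo 2, the entries of $W_b$ sum to $\rho_0$, and those of $Y_{\kappa,i}$ sum to $\rho_0\oplus\rho_i$.
- The second entry of $Y_{\kappa,i}$ equals entry $i$ of $Z_\kappa$.
- The vector $Z_\kappa\oplus(\rho_1,\dots,\rho_r)$ satisfies $\kappa$.

Intended values pass the first three kinds of check, and pass the fourth when $\kappa$ holds. Conversely, if all checks are passed, then $b=\Lambda_b\oplus\rho_0$ solves the Boolean system and all registers have their intended values.

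The vertices of $G$ are the pairs (register, value). Two vertices are adjacent if they give different values to one register, or if together they fail a check. A vertex not belonging to $\Gamma$ belongs to one item, and is owned by the owner of that item.

Let $x(c)$ be the uniform distribution on the values of each register other than the $W_b$. For $b=s_u(0)$, give a value of $W_b$ weight $p_u/2$ if its second entry is $1$, and $(1-p_u)/2$ otherwise. The map $c\mapsto x(c)$ is injective, rational and affine.

**Lemma 2.5** *If $x(c)\in F_k(G)$, then $c$ is consistent.*

*Proof.* Let $T$ be a finite tree with a homomorphism to $B$. Copy the states, tests and relations to $T$, and carry out the construction above for this new network. Its sites and links form a tree.

Make one change to the resulting graph. Split each vertex $(\Lambda_b,0)$ into private copies, one for each check that involves $\Lambda_b$. Each copy is adjacent to $(\Lambda_b,1)$ and keeps the edges of its own check. Call the graph $H$. It has a natural homomorphism $\varphi$ to $G$.

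We claim that $H$ has tree-width at most $k$. Represent the variable $b$ by the vertex $(\Lambda_b,1)$.

- Give each site a bag containing its string. Give each link a bag containing both of its strings, adjacent to the bags of its ends.
- For each clause, attach to its link's bag a path of bags. The $j$th contains both strings and whichever of $g_{j-1},t_j,g_j$ are variables.
- For each constraint, and each $W_b$, attach a leaf bag to a bag that contains its variables. The leaf holds those variables, the private copies and the vertices of the associated registers, at most $3+3+12+8$ vertices in all.
- Add the 16 vertices of $\Gamma$ to every bag.

Each bag has at most $2w+21\le k+1$ vertices, which proves the claim.

Hence $x(c)\circ\varphi$ is the mean of a random stable set of $H$. Each register is a clique of total weight one, and so is each edge from a private copy to $(\Lambda_b,1)$. With probability one, the stable set therefore gives each register exactly one value, and these values pass all checks.

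We obtain random labels that obey (R1)–(R4), with $\mathbb Ez=p_u$ at every site $u$. By (R2) and (R3), $L/2+\mathbb ED(a)=Lp_u=L/2+c_D$. So the nodes of $T$ carry admissible distributions, and adjacent ones are compatible.

Now let $K_U^0$ be the set of admissible distributions at $U$. Let $K_U^{j+1}$ consist of the members of $K_U^j$ that are compatible with some member of $K_{U'}^j$ for every neighbor $U'$. These sets are compact and nested. Taking for $T$ the tree of walks of length at most $j$ from $U$ shows that $K_U^j\ne\emptyset$. By compactness, the sets $K_U=\bigcap_jK_U^j$ satisfy Definition 2.2. ■

For the other direction, let $S\subseteq V(G)$ with $|S|\le k+1$. An item *meets* $S$ if one of its vertices lies in $S$. A clause is *open* if one of its variables $t_j,g_j$ or one of its constraints meets $S$.

A site is *touched* if it owns a vertex of $S$. It is *heavy* if it owns more than $(k+1)/3$ vertices of $S$, and *light* otherwise. A node is heavy if one of its sites is. At most two sites, and hence at most two nodes, are heavy.

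An *$S$-assignment* consists of a string for every site and a witness for every open clause. It determines all variables of the items that meet $S$.

**Lemma 2.6** *Let $|S|\le k$, and let an $S$-assignment and a light site $u$ be given. Prescribe a label for $u$, whose entry $z$ equals $s_u(0)$ if $u$ is touched, and let $s^*$ be any string. Then there is an $S$-assignment in which $u$ has the prescribed label and a string different from $s^*$, all other strings are unchanged, and every variable of an item that meets $S$ is unchanged.*

*Proof.* For each vertex of $S$ owned by $u$, we *freeze* at most one position of $s_u$. If its item is $s_u(i)$, or a constraint (4) that involves $s_u(i)$, freeze position $i$. Otherwise its item is a variable $t_j$ or $g_j$, or a constraint (3), of some clause. In that case freeze the witness of the clause, if the witness lies in $s_u$.

Let $F$ be the set of unfrozen positions among $1,\dots,w$. By A.2, $|F|\ge w/4$. Position $0$ can be frozen only if $u$ is touched.

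Choose a new string with the prescribed label that agrees with the old one at the frozen positions. Require that its restriction to $F$ differ from that of $s^*$, and from that of $C_u$ for every open clause $C$ on a link at $u$. At most $k+1$ points of a subcube are excluded, so A.3 provides such a string.

Witnesses at frozen positions, or at other sites, remain valid. Suppose an open clause $C$ has its witness at an unfrozen position of $s_u$. Move the witness to a position in $F$ where the new string differs from $C_u$.

This move changes only the variables $t_j$ at the old and new positions, and variables $g_j$ between them. These variables, and all constraints (3) that contain them, are owned by $u$. None of these items meets $S$, or the old witness would have been frozen. The two constraints (4) concerned do not meet $S$ either, since both positions are unfrozen. ■

**Lemma 2.7** *If $c$ is consistent, then $x(c)\in F_k(G)$.*

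*Proof.* Take sets $K_U$ as in Definition 2.2. Call a random $S$-assignment *good* if:

(G1) it always obeys (R1)–(R3), so that each node $U$ has a well-defined state $a_U$;

(G2) the distribution of each $a_U$ lies in $K_U$, and $\mathbb Es_u(0)=p_u$ for each site $u$;

(G3) the states of adjacent heavy nodes are always related.

Given a good assignment, draw the mask $\rho$ uniformly and independently, and take the vertices of $S$ that represent intended values. This set is stable, because every constraint that meets $S$ is satisfied. The masking and (G2) give each $v\in S$ probability exactly $x(c)_v$. Let $\mathcal D_S$ be the family of distributions obtained in this way. We verify the hypotheses of Lemma 2.1.

For $S=\emptyset$, draw each $a_U$ from a member of $K_U$. For each test $D$, choose the $L$ bits $z$ uniformly among the choices with sum $L/2+D(a_U)$. Then choose strings with the resulting labels. This gives (a). Forgetting witnesses gives (b).

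For (c), take a good $S$-assignment with $|S|\le k$, and let $S'=S\cup\{v\}$. We modify the assignment in two steps. Neither step changes a variable of an item that meets $S$. If $v$ belongs to $\Gamma$, there is nothing to do.

*Step 1.* Suppose that adding $v$ makes a new node $U$ heavy, and that $U$ has a heavy neighbor $U'$. (Otherwise (G3) already holds for $S'$.) Then $U$ and $U'$ are the only heavy nodes for $S'$. Choose a member of $K_U$ compatible with the distribution of $a_{U'}$. Draw a new state $a_U$ from the coupling, conditionally on $a_{U'}$.

Consider a test $D$ of $U$, and let $p=1/2+c_D/L$. Keep the bits $z$ at those of its sites that are touched by $S$. Their number $j$ is at most $k$ and is not random. Choose the other $L-j$ bits uniformly, subject to the total being $L/2+D(a_U)$. This is possible because $L/2=k+\tau$. By symmetry, each new bit has mean

$$\frac{L/2+c_D-jp}{L-j}=p .$$

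We now have new labels along the path of $U$ that obey (R1)–(R3). All its sites are light for $S$, so Lemma 2.6 installs these labels one site at a time. Conditions (G1) and (G2) still hold, and (G3) holds for $S'$.

*Step 2.* Suppose that adding $v$ opens a new clause $C$, on a link $uu'$. If both $u$ and $u'$ are heavy for $S$, then their labels satisfy the conditions on this link, by (G1) or (G3). So their strings differ from $(C_u,C_{u'})$.

Otherwise one of them, say $u$, is light for $S$. Apply Lemma 2.6 with its present label and $s^*=C_u$. In both cases $C$ now has a witness, which we add to the assignment.

The result is a good $S'$-assignment. For every mask it gives the same subset of $S$ as before, which proves (c). ■

Lemmas 2.5 and 2.7 together prove Lemma 2.4.

## 3 Applications

We begin with the separation problem.

**Corollary 3.1** *For every $k\ge k_0(2)$ there is a graph $G$ such that:*

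*(1) no algorithm decides whether a given rational vector lies in $F_k(G)$;*

*(2) $F_k(G)$ is not semialgebraic, and so has no linear or semidefinite extended formulation of any finite size.*

*Proof.* Let $E$ be a recursively enumerable, nonrecursive set of positive integers. Let $C$ be the set of $y\in[0,1]^2$ such that

$$\frac{2y_1}{n}-y_2\le\frac1{n^2}-\frac1{n^2(n+1)^2}\qquad\text{for all }n\in E.$$

At $y=(t,t^2)$ this inequality reads $|t-1/n|\ge1/(n(n+1))$. So, for a positive integer $m$, we have $(1/m,1/m^2)\in C$ if and only if $m\notin E$. By Theorem 1.2, $C$ is a section of $F_k(G)$, which gives (1).

If $F_k(G)$ were semialgebraic, then $\{t:(t,t^2)\in C\}$ would be a finite union of points and intervals. The set $E$ would then be finite or cofinite, a contradiction. Projections of polyhedra and spectrahedra are semialgebraic, so (2) follows. ■

Thus the polytope $SA^k(G)$ of [BO04] enforces a class of inequalities that, for large $k$, cannot itself be separated by any algorithm.

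One might still hope for a weak converse to the theorem of [BO04], namely that each Sherali–Adams level is implied by the inequalities (1) of some bounded tree-width. This is true at level one, since $F_2(G)=SA^1(G)$. It fails at the next level. The proof uses the standard pebble strategy for the pigeonhole principle.

**Proposition 3.2** *For every $k\ge1$ there is a graph $G$ with $O(k^2)$ vertices such that the all-$\frac13$ vector lies in $F_k(G)$ but not in $SA^2(G)$.*

*Proof.* Take a variable for each edge of $K_{k+1,k+2}$. At each vertex $v$, with edge variables $e_1,\dots,e_n$, take further variables $g_j,\bar g_j$ for $1\le j<n$. Impose the equations

$$g_{j-1}+e_j+\bar g_j=1\quad(1\le j\le n),\qquad g_j+\bar g_j+0=1\quad(1\le j<n),$$

where $g_0$ and $\bar g_n$ are the constant $0$. These imply $\sum_je_j=1$ at each vertex. The two sides of $K_{k+1,k+2}$ have different sizes, so there is no real solution. On the other hand, choosing one edge at $v$ determines a 0/1 solution of the equations at $v$.

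The graph $G$ has a vertex $m_a$ for each variable $a$, and a vertex $r=m_0$ for the constant $0$. For each equation $a_1+a_2+a_3=1$, add a triangle $q_1q_2q_3$. For $i=1,2,3$, add a vertex $u_i$, the triangle $m_{a_i}q_iu_i$, and the edge $u_ir$.

Suppose the all-$\frac13$ vector lies in $SA^2(G)$, and take $p,p'$ as in Section 1.1.2(ii). All triangle inequalities are tight at the all-$\frac13$ vector, so they are tight at $p$. Since $p_r=1$, we have $p(u_i)=0$ and $p(q_i)=1-p(m_{a_i})$. Then $a=1-p(m_a)$ is a real solution of the equations, a contradiction.

A 0/1 solution of an equation gives a proper 3-coloring of its gadget, as follows. Give $m_a$ the color $a$. Give the $q_i$ with $a_i=1$ color $0$, and the other two colors $1$ and $2$, in order. Give $u_i$ the color missing from its triangle. This color is never $0$, which is the color of $r$.

Let each vertex of $G$ other than $r$ be owned by the vertex of $K_{k+1,k+2}$ at which it was created. For an edge variable, choose either end. A matching that covers the owners of $S$ yields a proper 3-coloring of $G[S]$. The color of each vertex other than $r$ depends only on the matching edge at its owner.

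Let $\mathcal D_S$ consist of the uniform distributions on the three color classes of these colorings. Conditions (a) and (b) of Lemma 2.1 are clear. For (c), discard the matching edges that cover no owner of $S$, which leaves at most $k$ edges. If the new owner is uncovered, match it to an uncovered vertex on the other side. ■

Next we show that the undecidability in Corollary 3.1 disappears once any additive error is allowed. The idea of deleting a small random fraction of the vertices, to limit long-range dependence, is familiar from fractional fragility [DS19].

**Lemma 3.3** *Let $k$ and $1/\varepsilon$ be positive integers, and put $M=k2^k\varepsilon^{-k-1}$. If $H$ has tree-width at most $k$ and $y\in STAB(H)$, then there is a list of $M$ stable sets that covers each vertex $v$ at least $M(y_v-2\varepsilon)$ times.*

*Proof.* Take a chordal supergraph of $H$, ordered so that the earlier neighbors $N(v)$ of each vertex $v$ form a clique of size at most $k$. Draw a stable set of $H$ with mean $y$, and delete each of its vertices independently with probability $\varepsilon$. Call the result $I$. Put

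$$\pi_v(\sigma)=\Pr(v\in I\mid I\cap N(v)=\sigma),$$

with $\pi_v(\sigma)=0$ if the condition has probability zero. Then $\pi_v\le1-\varepsilon$.

Build the list one vertex at a time. If $m_\sigma$ of the sets meet $N(v)$ in $\sigma$, add $v$ to $\lfloor\pi_v(\sigma)m_\sigma\rfloor$ of them. The sets remain stable. Let $\pi'_v(\sigma)\le\pi_v(\sigma)$ be the fraction that received $v$, taken as $0$ if $m_\sigma=0$.

Take independent uniform numbers $\theta_v\in[0,1]$. Construct $J$ in order, including $v$ when $\theta_v<\pi_v(J\cap N(v))$. Construct $J'$ in the same way from $\pi'$. A clique with last vertex $u$ lies in $N(u)\cup\{u\}$. So, by induction, on each $N(v)\cup\{v\}$ the set $J$ is distributed as $I$, and $J'$ as a uniformly random member of the list. It suffices to show that $J$ and $J'$ differ at $v$ with probability at most $\varepsilon$.

Call $u$ *faulty* if $\pi'_u(\sigma)\le\theta_u<\pi_u(\sigma)$ for $\sigma=J'\cap N(u)$. Each $\sigma$ contributes at most $(m_\sigma/M)(1/m_\sigma)$, so this has probability at most $2^k/M$. Call $u$ *dead* if $\theta_u\ge1-\varepsilon$. If $J$ and $J'$ differ at $u$, then $u$ is not dead, and either $u$ is faulty or the two sets differ on $N(u)$.

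Start with the active set $\{v\}$, and repeatedly examine its last vertex $u$. If $u$ is dead, remove it. Otherwise replace the active set by $N(u)$, which contains all the other active vertices. The active set is always a clique of size at most $k$, and it eventually becomes empty. If $J$ and $J'$ differ at $v$, some examined vertex is therefore faulty.

Any $k$ consecutive dead vertices end the process, so the expected number of examined vertices is at most $k\varepsilon^{-k}$. Whether $u$ is examined depends only on the numbers $\theta$ of later vertices. This event is thus independent of whether $u$ is faulty. The probability in question is at most $k\varepsilon^{-k}2^k/M=\varepsilon$. ■

**Theorem 3.4** *Fix $k\ge1$. Given $G$, a rational $x\in[0,1]^{V(G)}$ and a positive integer $1/\varepsilon$, let $x'_v=\max\{x_v-2\varepsilon,0\}$. In time polynomial in the input size and $1/\varepsilon$, one can correctly assert either that $x\notin F_k(G)$ or that $x'\in F_k(G)$.*

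*Proof.* Take $M$ from Lemma 3.3. For $|S|\le k+1$, let $\mathcal D_S$ consist of all distributions on stable subsets of $S$ whose probabilities are multiples of $1/M$ and whose marginals are at least $x'$. There are at most $(M+1)^{2^{k+1}}$ of them. Repeatedly delete any member that violates (b) or (c) of Lemma 2.1. This takes polynomial time. If $\mathcal D_\emptyset$ remains nonempty, then $x'\in F_k(G)$.

We claim that each deleted $\mu\in\mathcal D_S$ has a homomorphism $\varphi:H\to G$ with two properties. First, $H$ has a decomposition of width at most $k$ in which one bag is a copy of $G[S]$. Second, no list of $M$ stable sets of $H$ that covers each $h$ at least $Mx'_{\varphi(h)}$ times induces $\mu$ on this bag.

We use induction on the time of deletion. If a restriction of $\mu$ to $S_0$ had been deleted, glue its graph to a copy of $G[S]$ along $G[S_0]$. If $\mu$ had no surviving extension to $S\cup\{v\}$, glue the graphs of all its deleted extensions to one copy of $G[S\cup\{v\}]$. This proves the claim.

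If $\mathcal D_\emptyset$ becomes empty, we obtain a graph $H$ with no such list at all. By Lemma 3.3, $x\circ\varphi\notin STAB(H)$, and so $x\notin F_k(G)$. ■

How small can $k$ be in Corollary 3.1? It must be at least three, since $F_1(G)$ and $F_2(G)$ are rational polytopes. We have not computed $k_0(2)$, and the value given by our proof is large. We do not know whether $F_3(G)$ is always a polytope.
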